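\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{mydef}{Definition}
\newtheorem{mythm}{Theorem}
\newtheorem{myprob}{Problem}
\newtheorem{mylem}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\one}{\mathbf{1}}

\title{On the Degree of Barrier Certificates: Dimension-Free Bounds for Gaussian Systems with Few Nonlinear Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Barrier certificates computed by sum-of-squares (SOS) programming are meant to replace dynamic programming when the state dimension is large. This requires tight certificates of low degree. We prove that they exist for a linear plant with additive Gaussian noise and a given initial state, closed by bounded semialgebraic feedback through $k$ scalar channels. The feedback and the finite-horizon specification are described by an automaton with polynomial guards of bounded degree. A time-varying SOS certificate bounds the failure probability by $p_\delta+\eta$, where $p_\delta$ is the failure probability when the guards are relaxed by a normalized margin $\delta$. Its degree is polynomial in $1/\delta$, in $k$ times the memory of the plant, and in the logarithms of the horizon, the automaton size and $1/\eta$. The state dimension does not enter the bound. For linear systems with polytopic safe sets no margin is needed, and any fixed relative error is reached at a degree polylogarithmic in the horizon, the number of facets and the inverse failure probability. Examples show that the dependence on the channels, the memory, the margin and the horizon is optimal up to polynomials.
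\end{abstract}

\section{Introduction}
The probability that a stochastic system violates a safety or reach-avoid requirement within $T$ steps solves a dynamic programming (DP) recursion \cite{abate}. Solving the recursion on a grid takes time exponential in the state dimension $n$. \emph{Barrier certificates} \cite{prajna,steinhardt,santoyo} avoid the grid. One searches by sum-of-squares (SOS) programming for polynomials whose expected one-step change is controlled, and reads off an upper bound on the failure probability. Chen, Li and Yin \cite{chen} view such a certificate as a bound on the DP solution, and use this view to remove a source of conservatism on the unsafe set.

Whether the method escapes the cost of DP depends on the degree. At degree $d$ the SOS program has size $n^{O(d)}$, so it is exponential again if tightness requires $d$ to grow with $n$ linearly. Low-degree certificates can be loose even in one dimension: in the first example of \cite{chen}, the best reported bound is $0.589$ and the true value is $0.232$. We therefore ask how large the degree must be for the conservatism to disappear, and which features of the system determine it.

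\textbf{Our Contributions: }
We consider systems $x_{t+1}=Ax_t+Bu_t+w_t$ with Gaussian noise and a given initial state. The input $u_t\in[-1,1]^k$ carries all nonlinear terms. Both $u_t$ and the specification are described by an automaton $\A$ whose guards are polynomial inequalities of degree at most $\ell$. This covers polynomial feedback that is bounded on the safe set, saturations, relays and bounded adversarial disturbances, together with safety, reach-avoid and other automaton specifications.

Our main result (Theorem~\ref{thm:main}) is that a time-varying SOS barrier certificate of degree
\[
C_\ell\,\delta^{-3}\Big(\log\frac{(T+1)|\A|}{\delta\eta}+k\tau\log^2\frac{2+k\tau}{\delta}\Big)^{(3\ell+11)/2}
\]
proves that the failure probability is at most $p_\delta+\eta$. Here $\tau\le T$ measures how long the plant remembers an input. The number $p_\delta$ is the worst-case failure probability when each guard may be violated by $\delta$ standard deviations, measured on the plant driven by white-noise inputs. It decreases to the exact failure probability as $\delta\to0$. The dimension $n$ does not appear. For fixed $k\tau$, $\delta$ and $\ell$, the SOS program has quasi-polynomial size in $n$, $T$, $|\A|$ and $1/\eta$.

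For linear Gaussian systems and a safe polytope with $m$ facets, we remove the margin. The failure probability $p>0$ is certified within a factor $1+\epsilon$ at degree $\epsilon^{-3}\,\mathrm{polylog}(mT/(\epsilon p))$, with no stability or nondegeneracy assumption (Theorem~\ref{thm:linear}). If such a system is stable and starts in steady state, a single time-independent certificate of the form proposed in \cite{chen} comes within a factor $e(1+\epsilon)$ at the same degree (Theorem~\ref{thm:dsbc}). Finally, we give examples that require degree $\Omega(k\tau)$, $\Omega(\log T)$ and $\Omega(\delta^{-2})$, respectively (Theorem~\ref{thm:lower}).

The proof has three steps. We smooth the relaxed DP solution with an Ornstein--Uhlenbeck operator that commutes with the dynamics. We show that every smoothed Bellman inequality is close, in mean square, to a low-degree SOS identity. We then make the identities exact by adding a weighted sum of all future squared residuals. No step approximates a function uniformly on the state space, which is where the dimension would enter.

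\textbf{Related Works: }
The connection between barrier certificates and DP appears in \cite{steinhardt,laurenti,chen}. Time-varying SOS certificates are developed in \cite{mazouz}, and automata are combined with barrier certificates in \cite{jagtap}. We claim no novelty for the form of the certificate. Converse theorems show that certificates exist \cite{xueong}, and that they can be polynomial for uniformly elliptic diffusions \cite{xue}. Moment--SOS hierarchies for unsafe probabilities are studied in \cite{miller}. To our knowledge, none of these works bounds the degree of a tight certificate independently of the dimension. General degree bounds for Putinar's Positivstellensatz \cite{baldi} also depend on the number of variables.

Dimension-free polynomial approximation under a Gaussian measure is a standard tool in learning theory \cite{kos}. It includes nonnegative approximation \cite{lee} and one-sided, or sandwiching, approximation \cite{kane,ksv,ptf}; see also \cite{volume} for a use of Gaussian averaging in volume bounds. These results concern a single function of a Gaussian vector. A barrier certificate must in addition depend only on the current state, satisfy an inductive inequality for every admissible input, and come with SOS proofs.

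Several ingredients have earlier sources. Squaring a mean-square approximator to obtain a one-sided bound goes back to \cite{bazzi,razborov}. Restoring the feasibility of an approximate value function with a Lyapunov function is used in approximate DP \cite{defarias}. The conformal mapping argument in Lemma~\ref{lem:jackson} is a dual form of the heat smoothing estimate in \cite{ei}, and Lemma~\ref{lem:anti} adapts an argument of Nazarov \cite{nazarov}.

Sections~\ref{sec:pre} and~\ref{sec:prob} set up the model and the problem. Section~\ref{sec:smooth} proves the approximation result, and Section~\ref{sec:construct} constructs the certificates. Section~\ref{sec:linear} treats linear systems, Section~\ref{sec:case} gives the lower bounds, and Section~\ref{sec:con} concludes.

\section{Preliminary}\label{sec:pre}
\textbf{Notations: }
We write $\Sigma_d$ for the cone of SOS polynomials of degree at most $d$. For a finite set $\G$ of polynomials, $\Q_d(\G)$ consists of the sums $\xi_0+\sum_{g\in\G}\xi_g g$ in which every $\xi$ is SOS and every term has degree at most $d$. For $\Gamma\succeq0$, let
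\[
|v|_\Gamma=\inf\{c\ge0: vv^\top\preceq c^2\Gamma\}.
\]
This equals $(v^\top\Gamma^{-1}v)^{1/2}$ when $\Gamma$ is invertible, and it is nonincreasing in $\Gamma$. Gaussian measures may be degenerate. The letter $C$ denotes absolute constants, and $C_\ell$ denotes constants that depend only on $\ell\ge1$. Both may change from line to line.

\subsection{Stochastic Systems with Nonlinear Channels}
The plant is
\begin{equation}\label{eq:plant}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_t\in\R^n,\quad u_t\in\R^k,
\end{equation}
where $x_0$ is given, the $w_t$ are independent with law $\N(\bar w,W)$, and $B$ has columns $b_1,\dots,b_k$. The case $k=0$ is a linear system. The horizon is $T\ge1$.

\begin{mydef}
An \emph{automaton} $\A=(Q,q_0,Q_F,E)$ consists of a finite set of modes $Q$, an initial mode $q_0$, failing modes $Q_F\subseteq Q$ and a finite set of transitions $E$. A transition $a$ has a source $q_a$, a target $q_a'$ and a \emph{guard} $\G_a$. The guard is a finite set of polynomials in $(x,u)$ of degree at most $\ell$ that contains
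\[
\U=\{1-u_1^2,\dots,1-u_k^2\}.
\]
The pair $(a,u)$ is \emph{enabled} at $(q,x)$ if $q_a=q$ and $g(x,u)\ge0$ for all $g\in\G_a$. Some pair must be enabled at every $(q,x)$. The size of $\A$ is $|\A|=\sum_{a\in E}(1+|\G_a|)$.
\end{mydef}

At each time $t=0,\dots,T$, an enabled pair $(a,u_t)$ is chosen. The mode moves to $q_a'$ and the state moves by \eqref{eq:plant}. The run \emph{fails} if the mode at time $T+1$ is in $Q_F$.

To fix scales, we use the \emph{reference process}, which is \eqref{eq:plant} driven by independent inputs $u_t\sim\N(0,I_k)$. Its state has law $\gamma_t=\N(\mu_t,\Gamma_t)$, where
\[
\mu_0=x_0,\quad \Gamma_0=0,\qquad \mu_{t+1}=A\mu_t+\bar w,\quad \Gamma_{t+1}=A\Gamma_tA^\top+BB^\top+W .
\]
The matrices $\Gamma_t$ increase with $t$. Let $\hat\gamma_t=\gamma_t\otimes\N(0,I_k)$, and let $\sigma_t(g)$ be the standard deviation of $g(x,u)$ under $\hat\gamma_t$.

\begin{mydef}
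The \emph{memory} of the plant is the smallest integer $\tau\ge1$ such that
\begin{equation}\label{eq:memory}
|A^{j-1}b_i|_{\Gamma_j}\le e^{1-j/\tau}\qquad\text{for all } 1\le i\le k,\ 1\le j\le T.
\end{equation}
\end{mydef}

The left side of \eqref{eq:memory} never exceeds $1$, so $\tau\le T$ always holds. If $A=0$, then $\tau=1$. If $W\succeq\sigma^2I$ with $\sigma>0$, and $\|A^jb_i\|\le M\sigma e^{-j/\tau_0}$ with $M,\tau_0\ge1$, then the left side is at most $\min\{1,eMe^{-j/\tau_0}\}$. In that case $\tau\le\lceil\tau_0\log(eM)\rceil$ for every $n$ and $T$.

\subsection{Specifications and Their DP Formulation}
Define the expectation operator
\[
\K F(x,u)=\E F(Ax+Bu+w_0).
\]
It does not increase the degree of a polynomial. It maps $\Sigma_d$ into $\Sigma_d$, since an average of positive semidefinite Gram matrices is positive semidefinite. By Jensen's inequality, it is a contraction from $L^2(\gamma_{t+1})$ to $L^2(\hat\gamma_t)$.

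For a margin $\delta\in[0,1]$, set $\vv^\delta_{T+1,q}=\one_{Q_F}(q)$ and
\begin{equation}\label{eq:dp}
\vv^\delta_{t,q}(x)=\max\big\{\K\vv^\delta_{t+1,q_a'}(x,u):\ q_a=q,\ \ g(x,u)\ge-\delta\sigma_t(g)\ \text{ for all } g\in\G_a\big\},
\end{equation}
where the maximum is over pairs $(a,u)$. Let $p_\delta=\vv^\delta_{0,q_0}(x_0)$ and $p=p_0$.

\begin{mylem}\label{lem:usc}
The functions $\vv^\delta_{t,q}(x)$ are upper semicontinuous in $(x,\delta)$, and $p_\delta\downarrow p$ as $\delta\downarrow0$.
\end{mylem}
\begin{proof}
We use backward induction. By Fatou's lemma, $\K$ preserves bounded upper semicontinuous functions, also in the presence of the parameter $\delta$. The constraints in \eqref{eq:dp} define a closed set of triples $(x,u,\delta)$ on which $u$ is bounded. Hence the maximum is attained and is upper semicontinuous. Since $p_\delta$ is also nondecreasing in $\delta$, the limit follows.
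\end{proof}

By standard DP theory \cite{bertsekas}, $p$ is the largest failure probability over all nonanticipating choices of enabled pairs. When the choice is unique, it is simply the failure probability. Likewise, $p_\delta$ is the largest failure probability under the relaxed guards.

Safety for a set $S=\{x: g_1(x)>0,\dots,g_m(x)>0\}$ uses a running mode and an absorbing failing mode. The running mode has a loop guarded by $g_1,\dots,g_m$ and, for each $i$, a transition to the failing mode guarded by $-g_i$. Then $p$ is the probability of leaving $S$ by time $T$, written $1-\mathsf{SA}_{x_0}(S)$ in \cite{chen}. Reach-avoid adds an absorbing mode for the target and counts the running mode as failing.

Polynomial feedback $u=\phi(x)$ is imposed by adding $\pm(u_i-\phi_i(x))$ to the guard of the loop. Here $B$ is scaled so that $|\phi_i|\le1$ wherever $g_1,\dots,g_m\ge0$. A saturation $u_i=\mathrm{sat}(y)$ is imposed by $(y-u_i)(1+u_i)$ and $(u_i-y)(1-u_i)$. Every polynomial system $x_{t+1}=f(x_t)+w_t$ for which $\{g_1,\dots,g_m\ge0\}$ is bounded fits the model, with $A=0$, $k=n$ and $\tau=1$.

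\subsection{Gaussian Tools}
For $\gamma=\N(\mu,\Gamma)$ and $s>0$, the Ornstein--Uhlenbeck operator is
\[
P^\gamma_sF(x)=\E F\big(\mu+e^{-s}(x-\mu)+\sqrt{1-e^{-2s}}\,Z\big),\qquad Z\sim\N(0,\Gamma).
\]
For a standard Gaussian measure we write $P_s$. We then let $\|\cdot\|_r$ be the $L^r$ norm, $f_i$ the Hermite component of $f$ of degree $i$, and $\|\nabla^jf\|$ the pointwise Hilbert--Schmidt norm of the $j$th derivative. The following facts hold in every dimension.
\begin{enumerate}
\item[(G1)] $P_sf=\sum_ie^{-si}f_i$. If $f$ is $C^j$ with derivatives of polynomial growth, then $\E\|\nabla^jf\|^2=\sum_i i(i-1)\cdots(i-j+1)\|f_i\|_2^2$ \cite{janson}.
\item[(G2)] A polynomial $z$ of degree at most $D$ satisfies $\|z\|_r\le r^{D/2}\|z\|_2$ for $r\ge2$ \cite{janson}. By Minkowski's inequality, so does the Euclidean norm of a vector of such polynomials.
\item[(G3)] If $\xi\in\mathbb C$, $|\arg\xi|\le\pi/3$ and $\omega=(1-\xi)/(1+\xi)$, then $\|\sum_i\omega^if_i\|_4\le\|f\|_4$. This is complex hypercontractivity from $L^4$ to $L^4$ \cite{weissler,epperson}.
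\end{enumerate}
We write $\psi_j$ for the orthonormal Hermite polynomials of $\N(0,1)$. They satisfy $\psi_j'=\sqrt j\,\psi_{j-1}$, and $|\psi_j|\le2$ on $[-1,1]$ by Cram\'er's inequality \cite[22.14.17]{as}.

\section{Problem Formulation}\label{sec:prob}
\begin{mydef}
Polynomials $V_{t,q}(x)$ of degree at most $d$, with $V_{T+1,q}=\one_{Q_F}(q)$, form a \emph{barrier certificate} of degree $d$ if
\[
V_{t,q_a}(x)\ge\K V_{t+1,q_a'}(x,u)
\]
whenever $0\le t\le T$ and $(a,u)$ is enabled at $(q_a,x)$. They form an \emph{SOS barrier certificate} of degree $d$ if
\begin{equation}\label{eq:sos}
V_{t,q_a}-\K V_{t+1,q_a'}\in\Q_d(\G_a)\qquad\text{for all } 0\le t\le T,\ a\in E.
\end{equation}
The \emph{value} of the certificate is $V_{0,q_0}(x_0)$.
\end{mydef}

Condition \eqref{eq:sos} implies the pointwise condition. Backward induction then gives $V_{t,q}\ge\vv^0_{t,q}$, so every certificate has value at least $p$. Minimizing the value subject to \eqref{eq:sos} is a semidefinite program with at most $(T+1)|\A|$ blocks, each of order at most $(n+k+1)^d$. The program uses the exact guards. The margin and the reference process occur only in its analysis.

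\begin{myprob}\label{prob}
Given $\delta,\eta\in(0,1]$, determine a degree $d$ at which an SOS barrier certificate of value at most $p_\delta+\eta$ exists.
\end{myprob}

\section{Approximate SOS Identities from Gaussian Smoothing}\label{sec:smooth}
This section treats one inequality at a time. We will approximate square roots by polynomials, and then need their squares to be accurate in $L^2$. We therefore start with an approximation result in $L^4$.

\begin{mylem}\label{lem:jackson}
Let $J\ge2$ be even and $\Lambda\ge J$. Let $f$ be $C^J$ with derivatives of polynomial growth, and suppose that $|f|\le M$ and $\E\|\nabla^Jf\|^2\le M^2\Lambda^J$. Then some polynomial $z$ of degree at most $C\Lambda^{3/2}(J+\log\Lambda)$ satisfies $\|f-z\|_4\le3M2^{-J/2}$.
\end{mylem}
\begin{proof}
We first approximate $P_sF$, for real $F\in L^4$ and $0<s\le1$. For $|v|<1$, put $\xi(v)=((1-v)/(1+v))^{2/3}$ and $\omega(v)=(1-\xi(v))/(1+\xi(v))$. The map $v\mapsto\sum_i\omega(v)^iF_i$ is holomorphic with values in $L^2$. By (G3), its $L^4$ norm is at most $\|F\|_4$. Since $\omega(0)=0$, its $j$th Taylor coefficient is a real polynomial of degree at most $j$. By Cauchy's formula, this coefficient has $L^4$ norm at most $\|F\|_4$.

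The value $\omega=e^{-s}$ corresponds to $\xi=\tanh(s/2)\ge s/3$, and hence to $0<v\le1-s^{3/2}/6$. Truncating the Taylor series gives a polynomial $z$ of degree at most $D$ with
\begin{equation}\label{eq:heat}
\|P_sF-z\|_4\le6s^{-3/2}\exp(-s^{3/2}D/6)\,\|F\|_4 .
\end{equation}

Now take $s=1/(16\Lambda)$ and $f^\circ=(I-P_s)^{J/2}f$. For integers $i\ge0$ we have $i^J\le2^Ji(i-1)\cdots(i-J+1)+(2J)^J$. Thus (G1) gives
\[
\|f^\circ\|_2^2\le s^J\sum_ii^J\|f_i\|_2^2\le2(2s\Lambda)^JM^2 .
\]
Also $|f^\circ|^2\le2^JM^2$, so $\|f^\circ\|_4^4\le2\cdot4^{-J}M^4$. By the binomial formula, $f-f^\circ=P_sF$ for some $F$ with $|F|\le2^{J/2}M$. Apply \eqref{eq:heat} with $D$ large enough that its right side is at most $M2^{-J/2}$.
\end{proof}

The next lemma is an approximate Positivstellensatz. It requires no regularity of the function, and its degree does not depend on the number of variables.

\begin{mylem}\label{lem:psatz}
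Let $\gamma$ be a Gaussian measure. Let $g_1,\dots,g_m$, with $m\ge0$, be polynomials of degree at most $\ell$ with standard deviations $\sigma_i$ under $\gamma$. Let $0<\delta\le1$, $\lambda\ge3+\log(1/\delta)$ and $s=\delta^2/(60\ell\lambda^\ell)$. Suppose that $F$ is Borel, $|F|\le1$, and $F\ge0$ on $\{g_i\ge-\delta\sigma_i\text{ for all }i\}$. Then there are polynomials $z_0,\dots,z_m$ of degree at most $C_\ell\delta^{-3}\lambda^{(3\ell+11)/2}$ such that
\[
\Big\|P^\gamma_sF-z_0^2-\sum_{i=1}^mg_iz_i^2\Big\|_{L^2(\gamma)}\le C_\ell(m+1)e^{-\lambda/2}.
\]
\end{mylem}
\begin{proof}
Write $\gamma$ as the image of a standard Gaussian measure under an injective affine map. That map has an affine left inverse, so we may assume that $\gamma$ is standard. Put
\[
\kappa=e^{-\lambda}\le\delta,\qquad J=2\lceil20\ell\lambda\rceil,\qquad M=12\delta^{-1/2}.
\]
Let $I_i$ be the indicator of $\{g_i<-\delta\sigma_i\}$. The function $F^+=F+\sum_iI_i$ takes values in $[0,m+1]$, and
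\begin{equation}\label{eq:split}
P_sF=P_sF^+-\sum_iP_sI_i .
\end{equation}
We approximate $P_sF^+$ by a square, and each $-P_sI_i$ by $g_i$ times a square.

At a fixed point and for $r>0$, write $[f]_r=\sum_{j=1}^Jr^j\|\nabla^jf\|/j!$. The Hilbert--Schmidt norm of a symmetrized tensor product is at most the product of the norms. Multiplying and composing Taylor polynomials therefore gives
\begin{equation}\label{eq:jets}
|f\tilde f|+[f\tilde f]_r\le(|f|+[f]_r)(|\tilde f|+[\tilde f]_r),\qquad
[\varphi\circ f]_r\le\sum_{j=1}^J\frac{|\varphi^{(j)}(f)|}{j!}[f]_r^j .
\end{equation}

\textbf{Step 1: Square roots. }
Let $0\le G\le1$ be Borel and $H=P_sG$. For a symmetric $j$-tensor $\Theta$ of unit norm, differentiating the Gaussian kernel gives
\[
\langle\nabla^jH(y),\Theta\rangle=(e^{2s}-1)^{-j/2}\,\E\big[G(e^{-s}y+\sqrt{1-e^{-2s}}Z)\,\mathsf h_\Theta(Z)\big],
\]
where $\mathsf h_\Theta$ is a Hermite polynomial of degree $j$ with $L^2$ norm $\sqrt{j!}$. Apply H\"older's inequality with exponents $\lambda/(\lambda-1)$ and $\lambda$, and then (G2). Since $H^{1-1/\lambda}\le e(H+\kappa)$, we obtain
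\[
\|\nabla^jH\|\le e(H+\kappa)\,\big(\lambda/(2s)\big)^{j/2}\sqrt{j!}.
\]
Hence $[H]_r\le(H+\kappa)/2$ for $r\le r_0:=\frac17\sqrt{2s/\lambda}$. By \eqref{eq:jets} and $|\binom{1/2}{j}|\le1$, the function $\zeta=\sqrt{H+\kappa}$ satisfies
\begin{equation}\label{eq:zeta}
\zeta+[\zeta]_r\le2\zeta\le3\qquad(r\le r_0).
\end{equation}
In particular $\|\nabla^J\zeta\|\le3(J/r_0)^J$, where $1/r_0\le C_\ell\lambda^{(\ell+1)/2}/\delta$. Lemma~\ref{lem:jackson} applies with $\Lambda=C_\ell\lambda^{\ell+3}\delta^{-2}$. It gives a polynomial $z$ of degree at most
\[
D:=\lceil C_\ell\delta^{-3}\lambda^{(3\ell+11)/2}\rceil,\qquad D\ge2,
\]
with $\|\zeta^2-z^2\|_2\le\|\zeta-z\|_4\|\zeta+z\|_4\le15M^22^{-J/2}\le C\kappa$. Taking $G=F^+/(m+1)$ and rescaling $z$ yields $z_0$ with $\|P_sF^+-z_0^2\|_2\le C(m+1)\kappa$.

\textbf{Step 2: Multipliers. }
Fix $i$ and drop the index. Suppose first that $\sigma>\kappa|\E g|$. Put $h=-g/\sigma$, so that $h$ has variance $1$, $|\E h|\le1/\kappa$, and $I$ is the indicator of $\{h>\delta\}$. Let $H=P_sI$ and $\zeta=\sqrt{H+\kappa}$.

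Convolve the indicator of $[3\delta/8,\infty)$ with $J+1$ centered uniform densities, each of width $\delta/(4J+4)$. The result is a $C^J$ function $0\le\chi\le1$ that vanishes below $\delta/4$, equals $1$ above $\delta/2$, and satisfies $|\chi^{(j)}|\le(12J/\delta)^j$. Set $\varphi(v)=\chi(v)v^{-1/2}$ for $v>0$, and $\varphi(v)=0$ otherwise. The Leibniz rule gives
\[
|\varphi^{(j)}|/j!\le2\delta^{-1/2}(16J/\delta)^j\qquad(0\le j\le J).
\]

Let $f=\varphi(h)\zeta$. Then $hf^2=\chi(h)^2(H+\kappa)$, so $|hf^2-H|\le\kappa+\one_{\{h<\delta/2\}}H$. Let $y,y'$ be standard Gaussian vectors with correlation $e^{-s}$. By (G1), $\E(h(y)-h(y'))^2\le2\ell s$. By (G2), $\|h(y)-h(y')\|_\lambda\le\delta/\sqrt{30}\le\delta/(2e)$. Markov's inequality now gives
\[
\E\big[\one_{\{h<\delta/2\}}H^2\big]\le\Pr\big(h(y)<\delta/2,\ h(y')>\delta\big)\le\kappa .
\]
Therefore
\begin{equation}\label{eq:hf}
\|hf^2-H\|_2\le2\sqrt\kappa .
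\end{equation}

We next replace $f$ by a polynomial. Let $Y=\sum_{j=1}^\ell\|\nabla^jh\|$. By (G1) and (G2), $\|Y\|_{2J}\le C_\ell J^{(\ell-1)/2}$. At each point choose $r$ by
\[
1/r=1/r_0+32JY/\delta .
\]
Then $r\le r_0\le1$ and $[h]_r\le rY\le\delta/(32J)$. By \eqref{eq:jets} and \eqref{eq:zeta}, $|f|+[f]_r\le4\delta^{-1/2}\cdot3=M$. Hence $\|\nabla^jf\|\le M(J/r)^j$ for $j\le J$, and $\|1/r\|_{2J}\le C_\ell\lambda^{(\ell+1)/2}/\delta$. After enlarging the constants in $\Lambda$ and $D$, Lemma~\ref{lem:jackson} gives a polynomial $z$ of degree at most $D$ with $\|f-z\|_4\le3M2^{-J/2}$.

Let $\Delta=f^2-z^2$, so that $\|\Delta\|_2\le15M^22^{-J/2}$. By (G2), $\|\Delta\|_4\le M^2+\|z\|_8^2\le17\cdot8^DM^2$ and $\|h\|_{4D}\le1/\kappa+(4D)^{\ell/2}$. H\"older's inequality gives
\[
\|h\Delta\|_2\le\|h\|_{4D}\|\Delta\|_2^{1-1/D}\|\Delta\|_4^{1/D}
\le136M^22^{-J/4}\big(1/\kappa+(4D)^{\ell/2}\big)\le C_\ell\kappa .
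\]
The last step uses $2^{-J/4}\le\kappa^{6\ell}$, $M^2\le144/\kappa$ and $D\le C_\ell\kappa^{-4}$. With \eqref{eq:hf}, the polynomial $z_i=z/\sqrt\sigma$ satisfies
\begin{equation}\label{eq:mult}
\|P_sI+gz_i^2\|_2\le C_\ell\sqrt\kappa .
\end{equation}

\textbf{Step 3: Nearly constant constraints. }
Suppose instead that $\sigma\le\kappa|\E g|$. If $\E g\ge0$, Chebyshev's inequality gives $\|I\|_2\le\kappa$, and we take $z_i=0$. If $\E g<0$, it gives $\|1-I\|_2\le2\kappa$. We then take $z_i=|\E g|^{-1/2}$, for which $\|1+gz_i^2\|_2\le\kappa$. Since $P_s$ is a contraction that fixes constants, \eqref{eq:mult} holds in both cases. Summing the errors in \eqref{eq:split} proves the lemma.
\end{proof}

\section{Construction of Low-Degree Barrier Certificates}\label{sec:construct}
Lemma~\ref{lem:psatz} leaves a polynomial residual $r$ that is small in mean square, but may be large at individual states. The identity
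\begin{equation}\label{eq:square}
r+\theta+\frac{r^2}{4\theta}=\frac{(r+2\theta)^2}{4\theta}\qquad(\theta>0)
\end{equation}
shows that the residual can be absorbed if the certificate has an extra expected decrease of $\theta+r^2/(4\theta)$. We first show how to provide this decrease at low cost and with a degree that does not grow over time.

\subsection{Repairing the Residuals}
For $k=0$, the expected sum of future squared residuals has exactly the required decrease. For $k\ge1$, the decrease must hold for every input. Maximizing over $u$ would not give a polynomial, and substituting a nonlinear feedback would multiply the degree at every step. We replace the maximum by an integral against a measure of mass greater than one.

\begin{mylem}\label{lem:input}
For an integer $D\ge1$ and $\varsigma\ge1$, let
\[
\nu_\varsigma=(1+1/\varsigma)\,\N(0,1)+(32D^3/\varsigma)\,\N(0,\varsigma^2).
\]
Then every $R(x,u)\in\Sigma_{2D}$ satisfies
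\[
\int R(x,u')\,\nu_\varsigma^{\otimes k}(\mathrm du')-R(x,u)\in\Q_{4D}(\U).
\]
\end{mylem}
\begin{proof}
Let $Z\sim\N(0,1)$ and $|v|\le1$. By (G1), $\E\psi_j(Z/\varsigma)=(1-\varsigma^{-2})^{j/2}\psi_j(0)$. Hence
\[
|\psi_j(v/\varsigma)-\E\psi_j(Z/\varsigma)|\le2\sqrt j/\varsigma+2j/\varsigma^2\le4j/\varsigma .
\]
Expand a univariate polynomial $z$ of degree at most $D$ in the basis $\psi_j(\cdot/\varsigma)$. The Cauchy--Schwarz inequality gives $(z(v)-\E z(Z))^2\le16D^3\varsigma^{-2}\E z(\varsigma Z)^2$. Thus
\[
z(v)^2\le(1+1/\varsigma)(\E z(Z))^2+(1+\varsigma)(z(v)-\E z(Z))^2\le\int z^2\,\mathrm d\nu_\varsigma .
\]
Let $\pi_0,\dots,\pi_D$ be the orthonormal polynomials of $\nu_\varsigma$, and let $\Pi=\sum_j\pi_j^2$. Taking $z=\sum_j\pi_j(v)\pi_j$ shows that $\Pi\le1$ on $[-1,1]$. By the Markov--Luk\'acs theorem \cite[Thm.~1.21.1]{szego}, $1-\Pi(v)\in\Q_{2D}(\{1-v^2\})$.

Each square in $R$ has the form $(\sum_jc_j\pi_j(u_1))^2$, where the $c_j$ are polynomials of degree at most $D$ in the other variables. Its integral in $u_1$ is $\sum_jc_j^2$. By Lagrange's identity,
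\[
\sum_jc_j^2-\Big(\sum_jc_j\pi_j\Big)^2=(1-\Pi)\sum_jc_j^2+\sum_{i<j}(c_i\pi_j-c_j\pi_i)^2\in\Q_{4D}(\U).
\]
The integral is again in $\Sigma_{2D}$. Repeat the argument for $u_2,\dots,u_k$ and add the differences.
\end{proof}

Using $\nu_1$ at every step would cost a factor exponential in $T$. However, an input applied long before a residual occurs has little effect on it. For such an input we can take $\varsigma$ large, so that $\nu_\varsigma$ has mass close to one.

\begin{mylem}\label{lem:repair}
Let $R_0,\dots,R_T\in\Sigma_{2D}$ be polynomials in $(x,u)$. There are polynomials $\Psi_t(x)\in\Sigma_{2D}$, with $\Psi_{T+1}=0$, such that
\begin{equation}\label{eq:repair}
\Psi_t-R_t-\K\Psi_{t+1}\in\Q_{4D}(\U)\qquad(0\le t\le T)
\end{equation}
and
\[
\Psi_0(x_0)\le K\sum_{t=0}^T\int R_t\,\mathrm d\hat\gamma_t,\qquad K=\exp\big(Ck\tau\log^2((2+k\tau)D)\big).
\]
\end{mylem}
\begin{proof}
If $k=0$, take $\Psi_t=\sum_{t'\ge t}\K^{t'-t}R_{t'}$. Let $k\ge1$, and put
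\[
H=ek\tau D,\qquad \varsigma_j=\max\{1,\ e^{j/(2\tau)}/H\}.
\]
Let $\mathbb I_j$ denote integration in $u$ against $\nu_{\varsigma_j}^{\otimes k}$. Define
\[
\Psi_{t',t'}=\mathbb I_0R_{t'},\qquad \Psi_{t,t'}=\mathbb I_{t'-t}\K\Psi_{t+1,t'}\quad(t<t'),\qquad \Psi_t=\sum_{t'=t}^T\Psi_{t,t'}.
\]
All these polynomials lie in $\Sigma_{2D}$. Moreover,
\[
\Psi_t-R_t-\K\Psi_{t+1}=(\mathbb I_0R_t-R_t)+\sum_{t'>t}\big(\mathbb I_{t'-t}\K\Psi_{t+1,t'}-\K\Psi_{t+1,t'}\big),
\]
so \eqref{eq:repair} follows from Lemma~\ref{lem:input}.

The number $\Psi_{0,t}(x_0)$ is the integral of $R_t(x_t,u_t)$ along \eqref{eq:plant}, with each coordinate of $u_{t-j}$ integrated against $\nu_{\varsigma_j}$. Expand each $\nu_{\varsigma_j}$ into its two components. This writes $\Psi_{0,t}(x_0)$ as a positive combination of Gaussian integrals of $R_t$. The logarithm of the total weight is at most
\[
k\sum_{j\ge0}\log\big(1+33D^3He^{-j/(2\tau)}\big)\le Ck\tau\log^2((2+k\tau)D),
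\]
as one sees by splitting the sum at $j=2\tau\log(33D^3H)$.

Each Gaussian in the combination has the same mean as $\hat\gamma_t$. Since $\varsigma_0=1$, it differs from $\hat\gamma_t$ only in its state covariance, which is $\Gamma_t+\sum_vvv^\top$. Here $v$ ranges over some of the vectors $\sqrt{\varsigma_j^2-1}\,A^{j-1}b_i$ with $1\le j\le t$. By \eqref{eq:memory} and $\Gamma_t\succeq\Gamma_j$,
\[
\sum_v|v|_{\Gamma_t}^2\le ke^2H^{-2}\sum_{j\ge1}e^{-j/\tau}\le1/D .
\]
For $0\le s\le1$, let $\gamma^s$ be the Gaussian of this form with state covariance $\Gamma_t+s\sum_vvv^\top$. For a polynomial $z$ of degree at most $D$, (G1) gives $\|\partial_vz\|_{L^2(\gamma^s)}\le\sqrt D\,|v|_{\Gamma_t}\|z\|_{L^2(\gamma^s)}$. Therefore
\[
\frac{\mathrm d}{\mathrm ds}\int z^2\,\mathrm d\gamma^s=\sum_v\int\big((\partial_vz)^2+z\,\partial_v^2z\big)\,\mathrm d\gamma^s\le2\int z^2\,\mathrm d\gamma^s .
\]
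So each Gaussian integral of $R_t$ is at most $e^2\int R_t\,\mathrm d\hat\gamma_t$. Summing over $t$ gives the claim.
\end{proof}

\subsection{The Dimension-Free Degree Bound}
We can now answer Problem~\ref{prob}.

\begin{mythm}\label{thm:main}
Consider the plant \eqref{eq:plant} with Gaussian noise, initial state $x_0$, $k$ channels and memory $\tau$, and an automaton $\A$ with guards of degree at most $\ell$. For $\delta,\eta\in(0,1]$, let
\[
L=\log\frac{(T+1)|\A|}{\delta\eta}+k\tau\log^2\frac{2+k\tau}{\delta}.
\]
Then there is an SOS barrier certificate of degree at most $C_\ell\,\delta^{-3}L^{(3\ell+11)/2}$ with
\[
p\le V_{0,q_0}(x_0)\le p_\delta+\eta .
\]
The constant $C_\ell$ depends only on $\ell$.
\end{mythm}
\begin{proof}
Let $\lambda=c_\ell L$, where the large constant $c_\ell$ is fixed at the end. Take $s$ as in Lemma~\ref{lem:psatz}, and put $\rho=e^{-s}$.

\textbf{Smoothing: }
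Every bounded Borel function $F$ satisfies
\begin{equation}\label{eq:commute}
\K P_s^{\gamma_{t+1}}F=P_s^{\hat\gamma_t}\K F .
\end{equation}
Indeed, at $(x,u)$ both sides average $F$ over the Gaussian with mean $\mu_{t+1}+\rho(A(x-\mu_t)+Bu)$ and covariance $\rho^2W+(1-\rho^2)\Gamma_{t+1}$.

Let $U_{t,q}=P_s^{\gamma_t}\vv^\delta_{t,q}$. Then $U_{T+1,q}=\one_{Q_F}(q)$, and $U_{0,q_0}(x_0)=p_\delta$ because $\gamma_0$ is the point mass at $x_0$. By \eqref{eq:commute},
\[
U_{t,q_a}-\K U_{t+1,q_a'}=P_s^{\hat\gamma_t}F_{t,a},\qquad F_{t,a}:=\vv^\delta_{t,q_a}-\K\vv^\delta_{t+1,q_a'} .
\]
The function $F_{t,a}$ is Borel by Lemma~\ref{lem:usc}, and $|F_{t,a}|\le1$. By \eqref{eq:dp}, it is nonnegative wherever $g\ge-\delta\sigma_t(g)$ for all $g\in\G_a$.

\textbf{Approximation: }
Apply Lemma~\ref{lem:psatz} to $\vv^\delta_{t,q}$ under $\gamma_t$ with no constraints, and to $F_{t,a}$ under $\hat\gamma_t$ with the constraints $\G_a$. Set
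\[
D=\lceil C_\ell\delta^{-3}\lambda^{(3\ell+11)/2}\rceil,\qquad \theta=C_\ell|\A|e^{-\lambda/2}.
\]
We obtain polynomials $y_{t,q}(x)$ of degree at most $D$, and $M_{t,a}\in\Q_D(\G_a)$, with
\[
\|y_{t,q}-U_{t,q}\|_{L^2(\gamma_t)}\le\theta,\qquad \|M_{t,a}-P_s^{\hat\gamma_t}F_{t,a}\|_{L^2(\hat\gamma_t)}\le\theta .
\]
At the final time we take $y_{T+1,q}=\one_{Q_F}(q)$. Define the residual polynomials
\[
r_{t,a}=y_{t,q_a}-\K y_{t+1,q_a'}-M_{t,a}.
\]
They have degree at most $D$. Since $\K$ is a contraction, $\|r_{t,a}\|_{L^2(\hat\gamma_t)}\le3\theta$.

\textbf{Repair: }
Apply Lemma~\ref{lem:repair} to $R_t=\sum_ar_{t,a}^2$, and set
\begin{equation}\label{eq:V}
V_{t,q}=y_{t,q}+(T+1-t)\theta+\frac{\Psi_t}{4\theta}.
\end{equation}
The terminal condition holds. By \eqref{eq:square}, we have the polynomial identity
\[
V_{t,q_a}-\K V_{t+1,q_a'}=M_{t,a}+\frac1{4\theta}\Big((r_{t,a}+2\theta)^2+\sum_{a'\ne a}r_{t,a'}^2+(\Psi_t-R_t-\K\Psi_{t+1})\Big).
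\]
The right side lies in $\Q_{4D}(\G_a)$, because $\U\subseteq\G_a$. So \eqref{eq:V} is an SOS barrier certificate of degree $4D$.

\textbf{Value: }
Lemma~\ref{lem:repair} gives
\[
V_{0,q_0}(x_0)-p_\delta\le(T+2)\theta+\tfrac94(T+1)|\A|K\theta\le C_\ell(T+1)|\A|^2Ke^{-\lambda/2}.
\]
If $k=0$, then $K=1$. Otherwise let $v=\lambda/(k\tau)\ge c_\ell$. Since $\log((2+k\tau)D)\le C_\ell(\log\frac{2+k\tau}\delta+\log v)$, we get
\[
\log K\le C_\ell\big(L+k\tau\log^2v\big)=C_\ell\lambda\Big(\frac1{c_\ell}+\frac{\log^2v}{v}\Big).
\]
The constants $C_\ell$ here do not depend on $c_\ell$. For $c_\ell$ large, we thus have $\lambda\ge3+\log(1/\delta)$ and $\log K\le\lambda/4$, and the excess over $p_\delta$ is at most $\eta$.
\end{proof}

\begin{remark}
In an absorbing mode we may take $y_{t,q}=\one_{Q_F}(q)$. Then $V_{t,q}$ exceeds this constant by an SOS polynomial, and replacing $V_{t,q}$ by the constant preserves \eqref{eq:sos}. For safety with polynomial feedback, substituting $u=\phi(x)$ on the loop and $u=0$ elsewhere multiplies the degree by at most $\ell$. This gives SOS proofs of the familiar conditions $V_t\ge1$ outside $S$ and $V_t(x)\ge\E[V_{t+1}(x_{t+1})\mid x_t=x]$ on $S$, where the redundant constraints $1-\phi_i^2\ge0$ are included in the description of $S$.
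\end{remark}

\section{Linear Systems with Polytopic Safe Sets}\label{sec:linear}
Theorem~\ref{thm:main} gives no rate for the convergence $p_\delta\to p$. In this section $k=0$ and $S=\{g_1>0,\dots,g_m>0\}$ with affine $g_i$. In this case a uniform rate is available, and the margin can be eliminated.

\begin{mylem}\label{lem:anti}
Let $Y_1,\dots,Y_N$ be jointly Gaussian with standard deviations $\sigma_j$. Let $P(\delta)=\Pr(Y_j\le\delta\sigma_j\text{ for some }j)$, and suppose that $P(0)>0$. For $0<\epsilon\le1$, put $R=\sqrt{2\log(4N/(\epsilon P(0)))}$ and $\delta=\epsilon/(4R+8)$. Then $P(\delta)\le(1+3\epsilon/4)P(0)$.
\end{mylem}
\begin{proof}
A constant $Y_j$ either forces $P(0)=1$ or can be dropped. Write $Y_j/\sigma_j=c_j-\langle a_j,y\rangle$, with $y$ standard Gaussian and $a_j$ a unit vector. The indices with $c_j>R+1$ contribute at most $Ne^{-R^2/2}=\epsilon P(0)/4$ to $P(\delta)$. Discard them.

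Let $\Omega_j$ be the set of $y$ for which $j$ is the first remaining index that maximizes $\langle a_j,y\rangle-c_j$. On $\Omega_j$, the event in question is $\langle a_j,y\rangle\ge c_j-\delta$. Since $\langle a_i,a_j\rangle\le1$, the set $\Omega_j$ is closed under adding positive multiples of $a_j$. Up to an endpoint, it therefore meets each line parallel to $a_j$ in a set $\{\langle a_j,y\rangle\ge c\}$, with $c\in[-\infty,\infty]$.

Let $\bar\Phi$ be the standard normal tail function. It satisfies $-(\log\bar\Phi)'\le R+2$ on $(-\infty,R+1]$, so
\[
\bar\Phi(\max\{c,c_j-\delta\})\le e^{\delta(R+2)}\,\bar\Phi(\max\{c,c_j\}).
\]
Integrate over the lines and sum over $j$. The remaining indices contribute at most $e^{\epsilon/4}P(0)\le(1+\epsilon/2)P(0)$.
\end{proof}

\begin{mythm}\label{thm:linear}
Consider any linear Gaussian system with a given initial state. Let $p>0$ be its probability of leaving the polytope $S$ by time $T$, and let $0<\epsilon\le1$. Then there is an SOS barrier certificate of value at most $(1+\epsilon)p$ and of degree at most
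\begin{equation}\label{eq:lindeg}
C\epsilon^{-3}\Big(\log\frac{m(T+1)}{\epsilon p}\Big)^{17/2}.
\end{equation}
\end{mythm}
\begin{proof}
Apply Lemma~\ref{lem:anti} to the $m(T+1)$ variables $g_i(x_t)$. For the safety automaton, $p_\delta=P(\delta)$ and $|\A|=O(m)$. Now apply Theorem~\ref{thm:main} with $\ell=1$, the margin $\delta$ of the lemma, and $\eta=\epsilon p/4$.
\end{proof}

The same method applies to the time-independent certificates of \cite{chen}. For $\beta=0$ and $0<\alpha\le1$, their dynamic-programming-based safety barrier certificate (DSBC) is a function $\vv\ge\one_{\R^n\setminus S}$ with $\K\vv\le\vv/\alpha$ on $S$. Their third condition then holds automatically. It bounds the failure probability from $x$ by $\alpha^{-T}\vv(x)$ \cite[Thm.~2]{chen}.

\begin{mythm}\label{thm:dsbc}
Consider a linear Gaussian system whose matrix $A$ has spectral radius less than one, and let $\gamma$ be its invariant law. Let $p>0$ be the probability of leaving the polytope $S$ by time $T$ when $x_0\sim\gamma$. For $0<\epsilon\le1$ and $\alpha=T/(T+1)$, there are a degree $d$ bounded as in \eqref{eq:lindeg} and a polynomial $\vv$ with
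\[
\vv\in\Sigma_d,\qquad \vv-\alpha\K\vv\in\Sigma_d,\qquad \vv-1\in\Q_d(\{-g_i\})\quad(1\le i\le m).
\]
Thus $\vv$ is a DSBC, and its averaged bound satisfies
\[
p\le\alpha^{-T}\int\vv\,\mathrm d\gamma\le e(1+\epsilon)p .
\]
\end{mythm}
\begin{proof}
Apply Lemma~\ref{lem:anti} to the variables $g_i(x_t)$ of the stationary process, whose standard deviations $\sigma_i$ do not depend on $t$. Let $t^*$ be the first time at which $g_i(x_t)\le\delta\sigma_i$ for some $i$, and let $F(x)=\E[\alpha^{t^*}\mid x_0=x]$. By stationarity, $\Pr(t^*=j)$ is nonincreasing in $j$. The weights $\alpha^j$ lie in $[0,1]$ and sum to $T+1$. Hence
\[
\int F\,\mathrm d\gamma=\sum_{j\ge0}\alpha^j\Pr(t^*=j)\le\Pr(t^*\le T)\le(1+3\epsilon/4)p .
\]

The functions $F$ and $F-\alpha\K F$ take values in $[0,1]$, and $F-1$ vanishes on $\{-g_i\ge-\delta\sigma_i\}$. Apply Lemma~\ref{lem:psatz} to each of them, with $\lambda=C\log(m(T+1)/(\epsilon p))$ and error $\theta=Ce^{-\lambda/2}$. As in \eqref{eq:commute}, $P^\gamma_s$ commutes with $\K$. We obtain $y,M_0\in\Sigma_D$ and $M_i\in\Q_D(\{-g_i\})$, with $D\le C\delta^{-3}\lambda^7$, such that $\|y-P^\gamma_sF\|_{L^2(\gamma)}\le\theta$ and the residuals
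\[
r_0=y-\alpha\K y-M_0,\qquad r_i=y-1-M_i
\]
have $L^2(\gamma)$ norm at most $3\theta$. Put
\[
c=\theta+\frac1{4\theta}\sum_{i=0}^mr_i^2,\qquad \vv=y+\sum_{j\ge0}\alpha^j\K^jc .
\]
By stability, the coefficients of $\K^jc$ are bounded in $j$, so the series converges in the closed cone $\Sigma_{2D}$. We have
\[
\vv-\alpha\K\vv=M_0+r_0+c,\qquad \vv-1=M_i+r_i+c+\sum_{j\ge1}\alpha^j\K^jc .
\]
By \eqref{eq:square}, these give the required memberships with $d=2D$. Finally, $\int\vv\,\mathrm d\gamma\le\int F\,\mathrm d\gamma+Cm(T+1)\theta\le(1+\epsilon)p$ when the constant in $\lambda$ is large, and $\alpha^{-T}\le e$. The lower bound is the soundness of a DSBC.
\end{proof}

\section{Case Study: Lower Bounds on the Degree}\label{sec:case}
Two examples show that the margin, the horizon and the product $k\tau$ must all appear in Theorem~\ref{thm:main}.

\textbf{Example 1: }
Let $x_{t+1}=w_t$ with $w_t\sim\N(0,1)$ and $x_0=-1$. The safe set is $S=\{x<c\}$, where $c\ge0$.

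\textbf{Example 2: }
Let $k,\tau\ge1$ be such that $N=k\tau$ is even. The state $(y,z^1,\dots,z^\tau)$ has blocks in $\R^k$, starts at zero, and evolves by
\[
y_{t+1}=w_t\sim\N(0,I_k),\qquad z^1_{t+1}=u_t,\qquad z^{j+1}_{t+1}=z^j_t .
\]
The left side of \eqref{eq:memory} is $1$ for $j\le\tau$ and $0$ afterwards, so the memory is $\tau$. By the Gilbert--Varshamov bound \cite{ms}, there is a binary linear code $\mathcal C\subseteq\{\pm1\}^N$ of dimension $N/2$ whose dual has minimum distance greater than $N/10$.

The automaton contains a clock. At time $0$ its guard is $\U$. At times $1,\dots,\tau$ it also requires $u_i^2-1\ge0$ and $u_iy_i\ge0$, which stores $N$ random signs. At later times it requires $u_i^2-1\ge0$ and $u_iz_i^\tau\ge0$, which recirculates them. From time $\tau+1$ on, it reads one stored sign per step through guards $\pm z_i^j$, and evaluates the $N/2$ parity checks of $\mathcal C$ in turn. The run fails if all checks are satisfied. Here $\ell=2$, $T=\tau+N^2/2$ and $|\A|=O(N^3)$.

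\begin{mythm}\label{thm:lower}
The following hold for every barrier certificate of degree $d\ge1$, whether or not it is SOS.
\begin{enumerate}
\item In Example~1 with $T=1$ and $c=0$, we have $p_\delta\le(1+\delta)/2$, but the value is at least $\frac12+\frac1{3\sqrt{d+1}}$. So a value of at most $p_\delta+\delta$ requires $d=\Omega(\delta^{-2})$.
\item In Example~1 with $c=2\sqrt{\log T}$, we have $p_1\to0$ as $T\to\infty$, but the value is at least $1-e^{-\sqrt T/2}$ if $d\le\frac16\log T$.
\item In Example~2, we have $p_{1/10}\le0.8^{k\tau}$, but the value is at least $1$ if $d\le k\tau/10$.
\end{enumerate}
\end{mythm}
\begin{proof}
A nonnegative univariate polynomial $F$ of degree at most $d$ is a sum of squares. By the Cauchy--Schwarz inequality and Mehler's formula, for $Z\sim\N(0,1)$ and $0<\rho<1$,
\begin{equation}\label{eq:mehler}
F(c)\le\sum_{j\le d/2}\psi_j(c)^2\,\E F(Z)\le\frac{\rho^{-d/2}}{\sqrt{1-\rho^2}}\exp\Big(\frac{\rho c^2}{1+\rho}\Big)\E F(Z).
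\end{equation}
In Example~1, let $V_t$ be the polynomial of the running mode, and let $a_t=\E V_t(Z)$. Then $a_{T+1}=0$, $V_t\ge a_{t+1}$ on $S$, and $V_t\ge1$ outside $S$. The value is at least $a_1$.

1) We have $p_\delta=\Pr(Z\ge-\delta)\le(1+\delta)/2$. The polynomial $F(x)=V_1(x)+V_1(-x)-1$ is nonnegative, and $F(0)\ge1$. Taking $\rho^2=d/(d+1)$ in \eqref{eq:mehler} gives $2a_1-1\ge e^{-1/4}/\sqrt{d+1}$.

2) For large $T$, a union bound gives $p_1\le Te^{-(c-1)^2/2}\to0$. For $\rho=1/15$ and $d\le\frac16\log T$, the factor in \eqref{eq:mehler} is at most $2\sqrt T$. If $a_{t+1}\ge1$, then $a_t\ge1$. Otherwise $F=V_t-a_{t+1}$ is nonnegative and $F(c)\ge1-a_{t+1}$, so
\[
1-a_t\le\Big(1-\frac1{2\sqrt T}\Big)(1-a_{t+1}).
\]
Iterating $T$ times gives the claim.

3) With $\delta=1/10$, the relaxed guards force $|u_i|>0.9$ at all times $t\ge1$. The guards $u_iy_i$, $u_iz_i^\tau$ and $\pm z_i^j$ have standard deviation $1$ when they are used. Hence the stored signs are copied and read correctly, and a sign $\chi$ can be stored only if $\chi y_i\ge-1/9$. A union bound over the codewords gives
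\[
p_{1/10}\le2^{N/2}\Pr(Z\ge-1/9)^N\le0.8^N .
\]
Now run the exact system with $u_0=0$. At time $\tau+1$ the mode $q$ is deterministic, and $z=(z^1,\dots,z^\tau)$ is uniform on $\{\pm1\}^N$ and independent of $y$. The certificate has value at least $\E V_{\tau+1,q}(y,z)$. A uniform codeword of $\mathcal C$ has the same moments as $z$ up to degree $N/10$. So this expectation is unchanged when $z$ is replaced by a uniform codeword. For a codeword $z$, we have $V_{\tau+1,q}(y,z)\ge\vv^0_{\tau+1,q}(y,z)=1$.
\end{proof}

\section{Conclusion}\label{sec:con}
We bounded the degree of SOS barrier certificates for systems with additive Gaussian noise and bounded semialgebraic feedback. At a given margin and guard degree, the degree needed is governed by the number of nonlinear channels and the memory of the plant. It grows only polylogarithmically with the horizon and the size of the specification, and it does not depend on the state dimension. For linear systems with polytopic safe sets the margin is unnecessary. If these systems are also stable and in steady state, the time-independent certificates of \cite{chen} are tight up to a constant factor.

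The results describe how the degree scales, and the constants are not intended for numerical use. The exponents in the upper and lower bounds do not match. Theorem~\ref{thm:main} treats one initial state at a time, and its proof uses the Gaussian law of the noise in \eqref{eq:commute} and in Lemma~\ref{lem:psatz}. Sharp exponents, other noise distributions, and a single certificate for a set of initial states are left open.

\end{document}
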